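# Staffing an Inbound Call Center with a Shared Processor: Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markovian call center model of Akşin and Harker, each call type has its own agents and trunks, and all busy agents share one information system. Their 1996 paper asserts that greedy allocation maximizes profit when calls cannot wait, and gives heuristics for several call types with reneging. It is shown here that the greedy claim is false and that the problem is NP-hard, even without waiting. The main result is a deterministic approximation scheme for both cases, with any number of call types and arbitrary rational rates. For each fixed $\varepsilon>0$, it finds an allocation whose profit falls short of the optimum by at most $\varepsilon$ times the revenue of an optimal allocation. Its running time is a polynomial, of large degree, in the input length and the total number of trunks. Staffing costs must be separable and nondecreasing, total staff may be capped, and leaving a call type unstaffed must be allowed.

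## 1 Introduction

Agents in a call center may specialize in different products and still rely on the same information system. Hiring an agent then has two effects: more calls of one type can be in service, and every call in service may slow down. Departments therefore cannot be staffed independently.

Akşin and Harker (1996) formulated the resulting profit maximization problem. Their main assertion is that, in a center without waiting, adding servers greedily gives an optimal allocation. For a center with several call types and impatient waiting customers, which they identify as the important case in practice, they propose heuristics without performance guarantees.

The present study corrects the first result and supplies a guarantee for both cases. Greedy allocation can fail with three call types, and exact optimization is NP-hard. Nevertheless, for fixed $\varepsilon$, the optimal profit can be approached to within an $\varepsilon$ fraction of the associated revenue, in time polynomial in the input length and the number of trunks. No assumption is made on the traffic intensity, the number of call types, or the ratios between rates. The result assumes dedicated trunks, separable nondecreasing costs, and the freedom to leave a call type unstaffed. It is a complexity result, and the full algorithm is not meant for practical use.

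Section 2 reviews related work. Section 3 gives the model and the main theorem. The negative results for the loss case appear in Section 4. Section 5 develops error bounds that hold with or without reneging, and Section 6 turns them into a staffing algorithm. Section 7 lists open questions. Proofs are collected in the Appendix.

## 2 Literature Review

The closest work is Akşin and Harker (1996), whose greedy result invokes the optimality conditions of Federgruen and Groenevelt (1986). The performance model and the sizing problem were later published in Akşin and Harker (2001, 2003). All comments below on the greedy claim refer to the 1996 text. For two classes, De Waal and Van Dijk (1991) prove monotonicity of performance measures in the class limits, and De Waal (1993) solves a constrained admission problem.

Call center staffing is surveyed by Gans et al. (2003). Many of its guarantees are asymptotic in the size of the center and involve no shared processor, as in Borst et al. (2004). More recently, Comte and Moyal (2025) optimize over balanced admission policies in quasi-reversible systems by linear programming. Loeser (2026) obtains fluid and diffusion limits for a different multiclass processor sharing queue with reneging. No earlier approximation scheme for the present problem is known to the author.

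Several ingredients of the analysis are borrowed. Comparing Markov chains through differences of a solution to the Poisson equation is the Markov reward method of Van Dijk and Puterman (1988); see Braverman (2021) for its form in Stein's method. Ying (2026) uses Stein's method to bound errors of heterogeneous mean-field models under stability and robustness conditions. Averaging over separated time scales is treated by Courtois (1977), and the insensitivity of processor sharing by Kelly (1979).

On the algorithmic side, knapsack rounding goes back to Ibarra and Kim (1975), and discarding the least valuable of several bands is the shifting idea of Hochbaum and Maass (1985). Guarantees that discount revenue but not cost are familiar from Sviridenko et al. (2017). The hardness proof uses a quadratic of the half-product type studied by Badics and Boros (1998). What is added here is a set of error bounds for the shared processor model that are uniform enough for these tools to apply.

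## 3 Model Overview

### 3.1 The Performance Model

There are $K$ channels with independent Poisson arrivals. Calls in channel $k$ arrive at rate $\lambda_k>0$ and have exponential service requirements with rate $\mu_k>0$. Write $\rho_k=\lambda_k/\mu_k$ and $\rho(J)=\sum_{k\in J}\rho_k$. The channel has $T_k\ge1$ trunks and $S_k\le T_k$ servers. It is *open* if $S_k\ge1$. A closed channel loses all its calls and is omitted from the state.

A *loss channel* holds at most $U_k=S_k$ calls. A *renege channel* holds at most $U_k=T_k$ calls, and each waiting call leaves at rate $\alpha_k\ge0$. A center may contain both kinds. Put $\alpha_k=0$ for loss channels.

In state $n$, let
$$b_k=\min(n_k,S_k),\qquad b=\sum_k b_k,\qquad \sigma_k=b_k/b,$$
with $\sigma_k=0$ in the empty state. Coordinate $k$ increases at rate $\lambda_k1\{n_k<U_k\}$ and decreases at rate $\mu_k\sigma_k+\alpha_k(n_k-S_k)^+$. This finite irreducible chain has generator $\mathcal L$ and stationary law $\pi$. No product form is assumed for it.

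The *share* of channel $k$ is $x_k=\pi(\sigma_k)$, the stationary mean of $\sigma_k$. Its throughput is $\mu_kx_k$. Flow balance gives
$$x_k=\rho_k-\pi(g_k),\qquad g_k(n_k)=\rho_k1\{n_k=U_k\}+\frac{\alpha_k}{\mu_k}(n_k-S_k)^+. \tag{1}$$
The function $g_k$, the rate at which work is lost, is nonnegative and nondecreasing. In particular $x_k\le\rho_k$.

### 3.2 The Staffing Model

A completed call of type $k$ earns $v_k\ge0$. Put $r_k=v_k\mu_k$. The revenue, cost and profit of an allocation $S$ are
$$R(S)=\sum_k r_kx_k(S),\qquad C(S)=\sum_k C_k(S_k),\qquad P(S)=R(S)-C(S),$$
where each $C_k$ is nondecreasing. An integer vector $S$ is *feasible* if
$$0\le S_k\le T_k\quad(k=1,\dots,K),\qquad \sum_kS_k\le H,$$
for a given integer $H\ge0$. Let $N=\sum_kT_k$. Taking $H=N$ removes the cap. All data are rational, and the costs are given as tables.

With linear costs this is the objective of Akşin and Harker (1996), the renege probability being the long-run fraction of admitted calls that renege. That fraction is used here directly, in place of their expression (3).

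**Theorem 1** *There is a deterministic algorithm that, given an instance of this model and a rational $\varepsilon\in(0,1)$, returns a feasible allocation $\hat S$ such that*
$$P(\hat S)\ge(1-\varepsilon)R(S)-C(S)\qquad\text{for every feasible }S. \tag{2}$$
*Its running time is $(2N)^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length.*

With zero costs, (2) is a $(1-\varepsilon)$-approximation of the maximum weighted throughput under the cap. More generally, if an optimal allocation keeps at least a fraction $\varphi>0$ of its revenue as profit, then $\hat S$ earns at least $1-\varepsilon/\varphi$ times the optimal profit.

## 4 Properties of the Loss Case

Suppose that every $T_k=1$, so that an allocation is a set $I$ of open channels. By detailed balance, the probability that $V\subseteq I$ is the set of busy channels is proportional to $|V|!\prod_{k\in V}\rho_k$. Let $G(I)$ be the sum of these weights. The throughput of channel $k\in I$ is then
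$$TH_k(I)=\lambda_k\,G(I\setminus k)/G(I). \tag{3}$$

Take $\lambda=(45,8,8)$, $\mu=(5,8,8)$, $v_k=1$ and $C_k(s)=s$. Table 1 lists every nonempty allocation.

**Table 1: Failure of greedy allocation**

| Open channels | $G$ | Total throughput | Profit |
|---|---|---|---|
| $\{1\}$ | 10 | $9/2$ | $3.5$ |
| $\{2\}$ or $\{3\}$ | 2 | $4$ | $3$ |
| $\{1,2\}$ or $\{1,3\}$ | 29 | $170/29$ | $112/29\approx3.862$ |
| $\{2,3\}$ | 5 | $32/5$ | $4.4$ |
| $\{1,2,3\}$ | 104 | $53/8$ | $3.625$ |

The greedy procedure opens channel 1, opens one more channel, and stops. The optimum is $\{2,3\}$. The table also contradicts Proposition 3 of Akşin and Harker (1996): their condition (R2) fails for $x=0$, $y=e_2$, $i=1$ and $j=3$.

Unless P = NP, no other efficient rule is exact either.

**Proposition 1** *(Hardness) Let all $T_k=1$ and all $v_k=1$. Each of the following tasks is NP-hard:*

*(a) finding an optimal allocation when $C_k(s)=s$ and there is no cap;*

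*(b) finding an optimal allocation when costs are zero and there is a cap;*

*(c) finding an allocation with positive profit, if one exists, when a fixed overhead is added to the costs in (a).*

Part (c) explains the form of (2). The model permits a fixed overhead through $C_k(0)$, so a positive fraction of the optimal profit cannot be guaranteed in polynomial time on all instances, unless P = NP.

## 5 Properties of the Renege Case

The results of this section hold for any center with a fixed allocation and any mixture of loss and renege channels. The starting point is that one extra call causes, in expectation, no more lost work than it brings.

**Lemma 1** *(a) Closing a channel does not reduce the share of any other channel.*

*(b) For a set $J$ of open channels, let $g_J=\sum_{k\in J}g_k$. There is a function $h$ such that*
$$\mathcal Lh=\pi(g_J)-g_J,\qquad 0\le h(n+e_k)-h(n)\le1/\mu_k$$
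*for every open $k$, whenever $n$ and $n+e_k$ are states.*

The heuristics of Akşin and Harker treat channels separately at reduced service rates. The error of one such decomposition can be bounded.

**Definition 1** *The isolated channel $k$, with $s$ servers and slowdown $t>0$, is the birth and death chain obtained by replacing $\sigma_k$ with $b_k/t$. Its share $a_k(s,t)$ is the stationary mean of $b_k/t$. Set $a_k(0,t)=0$ and $A(S,t)=\sum_ka_k(S_k,t)$.*

**Lemma 2** *For an isolated channel with $s\ge1$, let $y=\rho_kt$ and $\beta=t\,a_k(s,t)$.*

*(a) As functions of $t$, $a_k(s,t)$ is nonincreasing and $t\,a_k(s,t)$ is nondecreasing.*

*(b) $y/(1+y)\le\beta\le\min(y,s)\le\beta+\sqrt\beta$.*

*(c) If $Y$ is Poisson with mean $\beta$, then $Ef(b_k)\le Ef(Y)$ for every convex $f$.*

**Proposition 2** *(Decomposition) Let $t>0$ and $a_k=a_k(S_k,t)$, and let $Z$ be Poisson with mean $tA(S,t)$. Then*
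$$\sum_k(a_k-x_k)^+\le E(Z/t-1)^+,\qquad \sum_k(x_k-a_k)^+\le E(1-Z/t)^+.$$
*In particular, if $A(S,t)=1$, then $\sum_k|x_k-a_k|\le t^{-1/2}$.*

When $A(S,t)=1$, the number $t$ is the mean total number of busy servers in the isolated channels. The error bound depends on this number alone. The next lemma controls congestion in the actual center.

**Lemma 3** *Let $t>0$, and take probabilities under $\pi$.*

*(a) If $A=A(S,t)<1$, then $\Pr(b>t)\le 1/(t(1-A)^2)$.*

*(b) Every open channel satisfies*
$$\Pr(n_k\ge1)\le tx_k+\Pr(b>t),\qquad x_k\ge\frac{\rho_k\Pr(b\le t)}{1+\rho_kt}.$$

When few servers are busy, Proposition 2 is too coarse. Two further results reduce such a center to one that can be solved exactly. The first merges channels with small loads and similar service rates.

**Lemma 4** *(Pooling) Let $0<\gamma\le1/4$ and let $M$ be a positive integer. Partition the open channels into $B,J_1,\dots,J_d$. Form a pooled center by keeping $B$ and replacing each $J_j$ with one loss channel having $M+1$ servers, service rate $\bar\mu_j$ and load $\bar\rho_j>0$. Suppose that*

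*(i) $\Pr(b>M)\le\gamma$ in the original center;*

*(ii) $\rho_k\le\gamma/M$ for $k\notin B$, and $\sum_j\rho(J_j)\le1$;*

*(iii) $\bar\mu_j\le\mu_k\le(1+\gamma)\bar\mu_j$ for $k\in J_j$, and $\sum_j|\bar\rho_j-\rho(J_j)|\le2\gamma$.*

*Then the share of each channel in $B$ changes by at most $13\gamma$.*

Pooling alone leaves too many channels if the service rates span many orders of magnitude. The second result removes this obstacle.

**Lemma 5** *(Time Scales) Partition the open channels into groups $F_1,\dots,F_p$ such that $\mu_k\ge W\mu_l$ whenever $k$ is in an earlier group than $l$, where $W\ge1$. In groups consisting only of loss channels, change the service rates while keeping every load $\rho_k$ fixed and preserving these inequalities. Then each share changes by at most $8pU/W$, where $U=\sum_kU_k$.*

## 6 Staffing a Call Center

It suffices to prove (2) with $9\varepsilon$ in place of $\varepsilon$, where $1/\varepsilon$ is an integer of at least 100. Set
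$$t_0=\varepsilon^{-3},\qquad t_1=\varepsilon^{-13},\qquad \eta=\varepsilon^6.$$
Call an allocation *heavy* if $A(S,t_1)>1-2\eta$, and *light* otherwise. One algorithm competes with each kind. Both produce feasible candidates with *scores*, which will be shown to be lower bounds on profit.

### 6.1 The Case with Heavy Load

**Algorithm 1**

**Step 1** *Decompose:* For every integer $t$ with $t_0\le t\le\max(t_0,N)$, compute all $a_k(s,t)$. Let $a_k^+(s,t)$ be $a_k(s,t)$ rounded up to a multiple of $\varepsilon/K$.

**Step 2** *Allocate:* For each such $t$, record a feasible $S$ that maximizes the score
$$(1-2\varepsilon)\sum_kr_ka_k(S_k,t)-C(S)\qquad\text{subject to}\qquad\sum_ka_k^+(S_k,t)\le1-\varepsilon.$$

Step 2 is a dynamic program over the channels. Its state consists of the number of servers and the rounded share used so far.

**Proposition 3** *Algorithm 1 runs in time polynomial in the input length and $1/\varepsilon$. Each candidate's score is at most its profit. For every feasible heavy $S$, some candidate has score at least $(1-9\varepsilon)R(S)-C(S)$.*

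### 6.2 The Case with Light Load

Set
$$\gamma=\varepsilon^{16},\quad M=\varepsilon^{-28},\quad \delta=\gamma/M,\quad Q=2/\delta,\quad W=24QN(M+2)/\gamma.$$
A channel is *major* if $\rho_k>\delta$, and *minor* otherwise.

**Algorithm 2**

**Step 1** *Enumerate:* Carry out the remaining steps for every set $B$ of at most $Q$ major channels, every feasible positive staffing of $B$, and every $\ell\in\{1,\dots,1/\varepsilon\}$. Close the other major channels.

**Step 2** *Form pools:* For a minor channel, put $D_k=\min_{i\in B}|\log_W(\mu_k/\mu_i)|$, with $D_k=\infty$ if $B$ is empty. Call it *near* if $D_k<\ell$ and *far* if $D_k\ge\ell+1$. Close the remaining minor channels.

Near channels with the same value of $\lfloor\log_{1+\gamma}\mu_k\rfloor$ form a pool. The rates $\mu_i$, $i\in B$, cut $(0,\infty)$ into intervals, and far channels with rates in the same interval form a pool. Denote the pools by $J_1,\dots,J_d$, and let $\bar\mu_j$ be the smallest service rate in $J_j$.

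**Step 3** *Solve pooled centers:* For a set $I$ of near and far channels, define its *signature* $(\bar\rho_1,\dots,\bar\rho_d)$ as follows. Round each $\rho_k$ up to a multiple of $\gamma/K$, sum over $I\cap J_j$, and round the sum up to a multiple of $\gamma/d$. If $d=0$, the signature is empty.

Enumerate all vectors $\bar\rho$ of nonnegative multiples of $\gamma/d$ with
$$\sum_{k\in B}a_k(S_k,t_1)+\sum_j\bar\rho_j\le1-\eta. \tag{4}$$
For each, take the center consisting of $B$ and, for every $j$ with $\bar\rho_j>0$, a loss channel with $M+1$ servers, service rate $\bar\mu_j$ and load $\bar\rho_j$. Solve its balance equations to obtain the shares $\bar x_k$, $k\in B$.

**Step 4** *Allocate:* For each such $\bar\rho$, and for channels in $B$ or in a pool, put
$$\hat x_k=\begin{cases}(1-2\varepsilon)\rho_k,&\rho_kt_1\le\varepsilon,\\ \bar x_k-27\gamma,&\rho_kt_1>\varepsilon.\end{cases}$$
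Every minor channel falls under the first case. Consider the feasible allocations that extend the staffing of $B$ by giving one server to each member of a set $I$ with signature $\bar\rho$. If there are any, record one that maximizes the score $\sum_{k\in B\cup I}r_k\hat x_k-C(S)$.

Step 4 is also a dynamic program. It scans the channels pool by pool, keeping the number of servers used and the rounded load in the current pool.

**Proposition 4** *Algorithm 2 runs within the time bound of Theorem 1. Each candidate's score is at most its profit. For every feasible light $S$, some candidate has score at least $(1-3\varepsilon)R(S)-C(S)$.*

### 6.3 Summary of Algorithm Results

Run both algorithms and return the candidate with the highest score. Every feasible $S$ is heavy or light. By Propositions 3 and 4, the returned allocation therefore has profit at least $(1-9\varepsilon)R(S)-C(S)$. This proves Theorem 1.

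The large exponent comes only from Algorithm 2. If some optimal allocation is heavy, the fully polynomial Algorithm 1 already attains the guarantee against it.

## 7 Concluding Remarks

Exact staffing with a shared processor is NP-hard even when no call can wait. Approximation to any fixed accuracy relative to revenue takes time polynomial in the input length and the number of trunks, and this remains true with reneging.

Several questions are not settled here. One is whether the running time can be polynomial in $1/\varepsilon$ on all instances. Another is whether, without fixed overhead, the error can be measured against profit for arbitrarily thin margins. The proofs also close some channels and rely on dedicated trunks. Mandatory minimum staffing, and trunks shared between waiting lines, would require further arguments.

## APPENDIX

In the *basic coupling* of two chains, each jump $\pm e_k$ occurs in both at the smaller of the two rates. The chain with the larger rate also makes that jump alone, at the excess rate.

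### Proof of Proposition 1

Let $u_1,\dots,u_K$ be positive integers with sum $u$. Call $I$ a *bisection* if $\sum_{k\in I}u_k=u/2$. Deciding whether a bisection exists is NP-complete, and remains so if $|I|=K/2$ is required (Garey and Johnson 1979, problem SP12). Define
$$\omega=\frac1{50u^2},\quad \rho_k=\frac{\omega u_k}{u},\quad p_k=\rho_k(\omega-\rho_k),\quad \lambda_k=(1+\rho_k)(1+p_k),\quad \mu_k=\frac{\lambda_k}{\rho_k}.$$
These numbers have polynomial length, and $\sum_k\rho_k=\omega$.

Let $m(I)$ be the mean number of calls present when $I$ is open. Splitting the sum $G(I)$ according to whether $k$ is busy gives
$$G(I)/G(I\setminus k)=1+\rho_k\bigl(1+m(I\setminus k)\bigr).$$
The probability that $k$ is busy is $1-G(I\setminus k)/G(I)$. It therefore lies between $\rho_k(1-\omega)$ and $\rho_k(1+m(I\setminus k))$. Summing over $k$ and using induction on $|I|$ yields
$$m(I)\le2\omega,\qquad |m(I)-\rho(I)|\le2\omega^2.$$

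By (3), $TH_k(I)=(1+p_k)/(1+w_k)$, where $w_k=\rho_km(I\setminus k)/(1+\rho_k)$. Both $p_k$ and $w_k$ lie in $[0,2\rho_k\omega]$. Hence
$$|TH_k(I)-1-(p_k-w_k)|\le|p_k-w_k|\,w_k\le\rho_k\omega^2,\qquad |w_k-\rho_k\,\rho(I\setminus k)|\le4\rho_k\omega^2.$$
Also $p_k-\rho_k\,\rho(I\setminus k)=\rho_k(\omega-\rho(I))$. Summing over $k\in I$ gives
$$\Bigl|R(I)-|I|-\frac{\omega^2}4+\Bigl(\rho(I)-\frac\omega2\Bigr)^2\Bigr|\le5\omega^3=\frac{\omega^2}{10u^2}. \tag{5}$$

The square in (5) vanishes for a bisection and is at least $\omega^2/(4u^2)$ otherwise. Put $\tau=\omega^2/4-\omega^2/(8u^2)$. Then $R(I)-|I|>\tau$ for every bisection, and $R(I)-|I|<\tau$ for every other set. This proves (a), and taking overhead $\tau$ proves (c).

For (b), let $K$ be even and $H=K/2$. By (5), $R(I)$ differs from $|I|$ by less than $1/2$. An optimal set thus has exactly $K/2$ members, and it is a bisection whenever one of that size exists. □

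### Proof of Lemma 1

Run two copies $n,m$ of the center under the basic coupling, starting with $n\ge m$. Suppose that $n\ge m$ and $n_k=m_k$. Then the arrival and renege rates in coordinate $k$ agree, while $\sigma_k(n)\le\sigma_k(m)$. No jump can therefore violate $n\ge m$.

The same argument applies when $m$ is the center with one channel closed and that coordinate held at zero. Since $g_k$ is nondecreasing, (a) follows from (1).

For (b), define
$$h(n)=\int_0^\infty\bigl(E_n\,g_J(n(u))-\pi(g_J)\bigr)\,du.$$
The chain is finite and irreducible, so the integral converges and $\mathcal Lh=\pi(g_J)-g_J$. Start the coupled copies with $n(0)=m(0)+e_k$. Then
$$h(n(0))-h(m(0))=\int_0^\infty\sum_{i\in J}E\bigl[g_i(n_i(u))-g_i(m_i(u))\bigr]\,du\ge0.$$

The workload $w(n)=\sum_in_i/\mu_i$ satisfies $\mathcal Lw=\sum_i(\rho_i-g_i)-1\{n\ne0\}$. Since $n\ge m$ at all times, for every $z>0$,
$$0\le E\bigl[w(n(z))-w(m(z))\bigr]\le\frac1{\mu_k}-\int_0^z\sum_iE\bigl[g_i(n_i(u))-g_i(m_i(u))\bigr]\,du.$$
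Every summand is nonnegative. Letting $z\to\infty$ gives the upper bound. □

### Proof of Lemma 2

Increasing $t$ lowers the death rates, so the stationary state increases stochastically. Both $Eb_k$ and $Eg_k$ are therefore nondecreasing in $t$. Flow balance gives $a_k=\rho_k-Eg_k$. This proves (a) and $\beta\le\min(y,s)$.

The stationary probabilities satisfy $jp_j=yp_{j-1}$ for $1\le j\le s$. Thus
$$y\Pr(b_k<s)=\sum_{j=1}^sjp_j\le\beta.$$
In particular $yp_0\le\beta$. Together with $1-p_0\le\beta$, this gives $\beta\ge y/(1+y)$. The same recursion and Jensen's inequality give
$$y(s-\beta)-y\Pr(b_k<s)=E[b_k(s-b_k)]\le\beta(s-\beta).$$
Hence $(y-\beta)(s-\beta)\le\beta$, which completes (b).

For (c), let $q_j=\Pr(b_k=j)$ and $q_j'=\Pr(Y=j)$. For $1\le j\le s$,
$$q_j/q_{j-1}\ge y/j\ge\beta/j=q_j'/q_{j-1}'.$$
The ratio $q_j/q_j'$ is thus nondecreasing up to $s$ and zero afterwards. Consequently $\{j:q_j>q_j'\}$ is a nonempty interval of integers. Choose an affine function $f_0$ with $f\le f_0$ on this interval and $f\ge f_0$ at the other nonnegative integers. Then
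$$\sum_j\bigl(f(j)-f_0(j)\bigr)(q_j-q_j')\le0.$$
The two laws have the same mean, so $f_0$ contributes zero. □

### Proof of Proposition 2

Let $\mathcal L^t$ be the generator of the isolated channels running independently, and let $\nu$ be its stationary law. Take $h$ from Lemma 1 for a set $J$. Since $\nu(\mathcal L^th)=0$,
$$\sum_{k\in J}(a_k-x_k)=\pi(g_J)-\nu(g_J)=\nu\bigl((\mathcal L-\mathcal L^t)h\bigr).$$
The generators differ only in their service rates, and $b_k/t-\sigma_k=\sigma_k(b/t-1)$. Therefore
$$(\mathcal L-\mathcal L^t)h(n)=\Bigl(\frac bt-1\Bigr)\sum_{k:n_k\ge1}\sigma_k\mu_k\bigl(h(n)-h(n-e_k)\bigr).$$
The last sum lies in $[0,1]$, so
$$-E_\nu(1-b/t)^+\le\sum_{k\in J}(a_k-x_k)\le E_\nu(b/t-1)^+.$$

Apply Lemma 2(c) to one independent summand of $b$ at a time. This gives
$$E_\nu f(b)\le Ef(Z)\qquad\text{for every convex }f. \tag{6}$$
Choosing $J=\{k:a_k>x_k\}$, and then $J=\{k:a_k<x_k\}$, proves the two bounds. If $A(S,t)=1$, their sum is $E|Z/t-1|\le t^{-1/2}$. □

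### Proof of Lemma 3

(a) Couple the center $n$ with the independent isolated channels $m$ by the basic coupling. Take a stationary law of this finite joint chain. Its marginals are $\pi$ and $\nu$. Let
$$V=\sum_k(n_k-m_k)^+/\mu_k,\qquad \Delta_k=b_k(m)/t-\sigma_k(n).$$
If $n_k>m_k$, the drift of the $k$th term of $V$ is $\Delta_k-g_k(n_k)+g_k(m_k)\le\Delta_k$. If $n_k=m_k$, the drift is $\Delta_k^+$. If $n_k<m_k$, it is zero.

When $b(n)\le t$, one has $\Delta_k\le0$ for every $k$ with $n_k\ge m_k$. The drift of $V$ is then nonpositive. When $b(n)>t$, one has $\Delta_k\ge0$ for every $k$ with $n_k\le m_k$. The drift is then at most $\sum_k\Delta_k=b(m)/t-1$. The mean drift is zero, so
$$E\bigl[(b(m)/t-1)\,1\{b(n)>t\}\bigr]\ge0.$$
Put $q=\Pr(b(n)>t)$. The variable $b(m)/t$ has mean $A$ and, by (6), variance at most $A/t$. The Cauchy–Schwarz inequality gives
$$(1-A)q\le E\bigl[(b(m)/t-A)\,1\{b(n)>t\}\bigr]\le\sqrt{qA/t},$$
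which implies (a).

(b) On $\{n_k\ge1,\ b\le t\}$ one has $\sigma_k\ge1/t$. This gives the first inequality. Flow balance between $n_k=0$ and $n_k=1$ gives
$$\rho_k\Pr(n_k=0)=E[\sigma_k1\{n_k=1\}]\le x_k.$$
Hence $1\le x_k/\rho_k+tx_k+\Pr(b>t)$, which is the second inequality. □

### Proof of Lemma 4

Let $z_j=\sum_{k\in J_j}b_k$. Map a state $n$ to the pooled state $y(n)$ that keeps the coordinates in $B$ and has $\min(z_j,M+1)$ calls in pooled channel $j$. Fix $i\in B$, and take $h$ from Lemma 1 for the pooled center and the set $\{i\}$. Bars denote quantities of that center. By (1) and stationarity of $\pi$,
$$x_i-\bar x_i=\pi\bigl((\bar{\mathcal L}h)\circ y-\mathcal L(h\circ y)\bigr).$$

A jump of $n$ changes $y(n)$ by at most one unit in one coordinate. For each coordinate and direction, take the absolute difference between the rate induced by $n$ and the pooled rate at $y(n)$. Divide it by that coordinate's parameter $\mu_k$ or $\bar\mu_j$, and let $D(n)$ be the sum of these terms. Lemma 1 gives $|x_i-\bar x_i|\le\pi(D)$.

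*Case 1: $b\le M$.* The rates in $B$ agree. In coordinate $j$, the induced upward and downward rates are
$$\sum_{k\in J_j}\lambda_k1\{n_k<S_k\}\qquad\text{and}\qquad\sum_{k\in J_j}\mu_k\sigma_k1\{n_k\le S_k\}.$$
The pooled rates are $\bar\mu_j\bar\rho_j$ and $\bar\mu_j\sum_{k\in J_j}\sigma_k$. Rounding the service rates contributes at most $\gamma$ in each direction, and rounding the loads at most $2\gamma$. Thus
$$D(n)\le4\gamma+\sum_{k\notin B}\bigl(\rho_k1\{n_k\ge S_k\}+\sigma_k1\{n_k>S_k\}\bigr).$$
Summing flow balance across the levels of $n_k$ from $S_k$ upward gives $E[\sigma_k1\{n_k>S_k\}]\le\rho_k\Pr(n_k\ge S_k)$. For $k\notin B$, Lemma 3(b) gives $\Pr(n_k\ge S_k)\le M\rho_k+\gamma\le2\gamma$. This case therefore contributes at most $8\gamma$ to $\pi(D)$.

*Case 2: $b>M$.* Arrivals and reneges in $B$ still agree. After the division that defines $D$, the induced and pooled service rates sum to at most $1+\gamma$ and $1$, respectively. The arrival rates outside $B$ sum to at most $1+\gamma$ and $1+2\gamma$. Hence $D\le5$, and this case contributes at most $5\gamma$. □

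### Proof of Lemma 5

Both centers will be compared with the same auxiliary law. Write $n^i$ for the state of $F_i$, and $b(n^i)$ for its number of busy servers. Put $c_i=\sum_{j\ge i}b(n^j)$ and $c_{p+1}=0$.

Start with $\psi_0(c)=1/c$ for integers $c\ge1$. Recursively, for $c\ge0$, let $\kappa_i(\cdot\mid c)$ be the stationary law of group $F_i$ alone, when a busy server in channel $k$ completes calls at rate $\mu_k\psi_{i-1}(c+b(n^i))$. For $c\ge1$, set
$$\psi_i(c)=\sum_{n^i}\kappa_i(n^i\mid c)\,\psi_{i-1}(c+b(n^i)).$$
Finally, define the probability law $\pi^\circ(n)=\prod_{i=1}^p\kappa_i(n^i\mid c_{i+1})$.

If $F_i$ contains only loss channels, detailed balance gives
$$\kappa_i(n^i\mid c)\ \propto\ \prod_{k\in F_i}\frac{\rho_k^{n_k}}{n_k!}\ \prod_{l=1}^{b(n^i)}\frac1{\psi_{i-1}(c+l)}.$$
The rates of this group enter only through its loads. By induction on $i$, the two centers have the same $\pi^\circ$. They also have the same functions $g_k$. By (1), it suffices to show for either center that
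$$|\pi(g_k)-\pi^\circ(g_k)|\le4pU/W. \tag{7}$$

Take $h$ from Lemma 1 for $\{k\}$. The left side of (7) equals $|\sum_i\pi^\circ(\mathcal L_ih)|$, where $\mathcal L_i$ contains the jumps of group $F_i$. Fix $i$, and let $\Lambda=\max_{l\in F_i}\mu_l$.

Under $\pi^\circ$, given $(n^i,\dots,n^p)$, the law of the earlier groups depends only on $c_i$. If $c_i\ge1$, the conditional mean of $1/b$ is $\psi_{i-1}(c_i)$, by induction on $i$. Averaging the rates of $\mathcal L_i$ over the earlier groups thus gives exactly the rates that define $\kappa_i$. Consequently,
$$\pi^\circ(\mathcal L_i\phi)=0\qquad\text{for every function }\phi\text{ of }(n^i,\dots,n^p). \tag{8}$$

Let $f=h-E_{\pi^\circ}[h\mid n^i,\dots,n^p]$. By (8), $\pi^\circ(\mathcal L_ih)=\pi^\circ(\mathcal L_if)$. Every earlier channel has service rate at least $W\Lambda$, so Lemma 1 gives $|f|\le U/(W\Lambda)$. There are two kinds of jumps in $\mathcal L_i$.

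*Reneges, and arrivals that join a queue.* Their rates depend only on $n^i$, and they leave $c_i$ unchanged. The conditional law of the earlier groups is the same before and after such a jump, and $f$ has mean zero under it in both states. These jumps contribute zero to $\pi^\circ(\mathcal L_if)$.

*Service completions, and arrivals that find a free server.* Completions have total rate at most $\Lambda$, and only completions can lower $c_i$. Applying (8) to $\phi=c_i$ shows that these arrivals have mean rate at most $\Lambda$ as well. Each jump changes $f$ by at most $2U/(W\Lambda)$.

It follows that $|\pi^\circ(\mathcal L_ih)|\le4U/W$. Summing over $i$ proves (7). □

### Proof of Proposition 3

The isolated shares are stationary means of birth and death chains with at most $N+1$ states. Each dynamic program has $O(NK/\varepsilon)$ states per stage. This gives the running time.

*Two estimates.* Let $t\ge t_0$ and let $Z$ be Poisson. If $EZ\ge(1+\varepsilon)t$, the Chernoff bound gives
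$$E(1-Z/t)^+\le e^{-t(\varepsilon-\ln(1+\varepsilon))}\le e^{-\varepsilon^2t/3}\le\varepsilon^2/t. \tag{9}$$
For the last step, $te^{-\varepsilon^2t/3}$ is decreasing on $t\ge t_0$, and $e^{-1/(3\varepsilon)}\le\varepsilon^5$ for $\varepsilon\le1/100$. If $EZ\le(1-\varepsilon)t$, use $z^+\le\varepsilon^{-1}(1-\varepsilon)^{-z}$ with $z=Z-t$ to obtain
$$E(Z/t-1)^+\le(\varepsilon t)^{-1}e^{t(\varepsilon+\ln(1-\varepsilon))}\le e^{-\varepsilon^2t/2}\le\varepsilon^2/t. \tag{10}$$
Also, by Lemma 2(b), an open channel with $a_k=a_k(S_k,t)$ satisfies
$$\rho_k\le(1+\varepsilon)a_k\ \text{ if }\rho_kt\le\varepsilon,\qquad \varepsilon^2/t\le2\varepsilon a_k\ \text{ if }\rho_kt>\varepsilon. \tag{11}$$

*Scores are lower bounds.* A candidate has $A(S,t)\le1-\varepsilon$. Consider an open channel. If $\rho_kt>\varepsilon$, then Proposition 2, (10) and (11) give $x_k\ge(1-2\varepsilon)a_k$. If $\rho_kt\le\varepsilon$, Lemma 3 gives $\Pr(b>t)\le\varepsilon$ and
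$$x_k\ge\frac{1-\varepsilon}{1+\varepsilon}\,\rho_k\ge(1-2\varepsilon)a_k.$$
The score is therefore at most the profit.

*Choice of slowdown.* Let $S$ be feasible and heavy. Let $t$ be the least integer with $t\ge t_0$ and $A(S,t)\le1+2\varepsilon$. Since $A(S,z)\le N/z$ for all $z>0$, one has $t\le\max(t_0,N)$.

If $t>t_0$, Lemma 2(a) gives $A(S,t)\ge(1-1/t)A(S,t-1)\ge1+\varepsilon$. Proposition 2 and (9) then give $x_k(S)\le a_k(S_k,t)+\varepsilon^2/t$.

If $t=t_0$, apply Proposition 2 at $t_1$. Its second bound can only increase if the Poisson mean is lowered to $(1-2\eta)t_1$. Thus
$$x_k(S)\le a_k(S_k,t_1)+2\eta+t_1^{-1/2}\le a_k(S_k,t_0)+\varepsilon^2/t_0.$$
In both cases, (11) and $x_k\le\rho_k$ yield
$$R(S)\le(1+2\varepsilon)\sum_kr_ka_k(S_k,t). \tag{12}$$

*Creating slack.* Remove servers from $S$ one at a time. Take the channels in nondecreasing order of $r_k$, emptying each before starting the next. Stop at the first allocation $S'$, possibly $S$ itself, with $A(S',t)\le1-2\varepsilon$.

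Suppose that a server was removed, and that the last removal took channel $k$ from $s$ servers to $s-1$. Put $\beta=t\,a_k(s-1,t)\le t$. Lemma 2(b) gives
$$t\,a_k(s,t)\le\min(\rho_kt,s-1)+1\le\beta+\sqrt\beta+1,$$
which also holds for $s=1$. The last removal therefore lowered $A$ by at most $(\sqrt t+1)/t\le\varepsilon$. Hence $A(S',t)\ge1-3\varepsilon$.

The last channel touched has a smaller isolated share than it had in $S$, since otherwise the process would have stopped before reaching it. Thus share was only removed, and it came from the lowest values of $r_k$. The average of $r_k$, weighted by isolated shares, has not decreased. It follows that
$$\sum_kr_ka_k(S_k',t)\ge\frac{1-3\varepsilon}{1+2\varepsilon}\sum_kr_ka_k(S_k,t). \tag{13}$$
This is also true if no server was removed.

Rounding adds at most $\varepsilon$ to $A(S',t)$, so $S'$ is admissible in Step 2. Moreover $C(S')\le C(S)$. By (12) and (13), its score is at least
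$$\frac{(1-2\varepsilon)(1-3\varepsilon)}{(1+2\varepsilon)^2}R(S)-C(S)\ge(1-9\varepsilon)R(S)-C(S).\qquad□$$

### Proof of Proposition 4

*Accuracy of the pooled center.* Fix the choices in Step 1 and a set $I$ whose signature satisfies (4). Consider the center with the chosen staffing on $B$, any positive staffing on $I$, and all other channels closed. The claim is that
$$\Pr(b>t_1)\le\varepsilon,\qquad |x_k-\bar x_k|\le27\gamma\quad(k\in B). \tag{14}$$

The definition of the signature gives
$$\bar\rho_j\ge\rho(I\cap J_j),\qquad \sum_j\bigl(\bar\rho_j-\rho(I\cap J_j)\bigr)\le2\gamma. \tag{15}$$
An isolated share never exceeds the channel's load. By (4), the total isolated share is therefore at most $1-\eta$ at $t_1$, and also at $M\ge t_1$. Lemma 3(a) gives
$$\Pr(b>t_1)\le\frac1{t_1\eta^2}=\varepsilon,\qquad \Pr(b>M)\le\frac1{M\eta^2}=\gamma.$$
These bounds survive any change to the channels in $I$ that preserves their loads. If $B$ is empty, (14) is proved. Otherwise, make three changes.

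First, turn every channel of $I$ into a loss channel with $M+1$ servers and the same arrival and service rates. Lemma 4, applied with singleton sets, bounds the change of each share in $B$ by $13\gamma$. The total capacity is now at most $N(M+2)$.

Second, give every open channel of each far pool $J_j$ the service rate $\bar\mu_j$, preserving its load. To apply Lemma 5, place the channels on the axis $\log_W\mu$. Within each interval cut out by $B$, the points at distance at least $\ell+1$ from $B$ form an interval. These points are at distance more than 1 from all near channels and all members of $B$.

The open channels of a far pool therefore form a consecutive block on this axis. Take these blocks, and the maximal runs of other open channels, as the groups. There are at most $2Q+3\le3Q$ groups. Any two far blocks have a member of $B$ between them, so consecutive groups are separated by a factor of at least $W$. This remains true after the change, because $\bar\mu_j$ is the rate of a channel in the same far pool. Lemma 5 bounds the change of each share by $24QN(M+2)/W=\gamma$.

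Third, merge each nonempty $I\cap J_j$ into a loss channel with load $\bar\rho_j$ and service rate $\bar\mu_j$. Lemma 4 applies by (15) and the definition of the pools. It contributes at most another $13\gamma$. The result is the center solved in Step 3, which proves (14).

*Scores are lower bounds.* Consider an open channel of a candidate. If $\rho_kt_1\le\varepsilon$, Lemma 3(b) and (14) give $x_k\ge(1-2\varepsilon)\rho_k=\hat x_k$. Otherwise $k\in B$, and (14) gives $x_k\ge\hat x_k$ directly.

*Comparison with a light allocation.* Let $S$ be feasible and light, and let $B$ be its set of open major channels. By Lemma 2(b), each has $a_k(S_k,t_1)\ge\delta/(1+\delta t_1)\ge\delta/2$. Thus $|B|\le Q$, and Step 1 considers $B$ with its staffing in $S$.

The bands $\ell\le D_k<\ell+1$, for $\ell=1,\dots,1/\varepsilon$, are disjoint. For some $\ell$, the minor channels in the band earn at most $\varepsilon R(S)$. Close them to obtain $S'$. Lemma 1(a) gives $R(S')\ge(1-\varepsilon)R(S)$.

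Let $I$ be the set of open minor channels in $S'$. For $k\in I$, Lemma 2(b) gives $\rho_k\le(1+\delta t_1)a_k(S_k,t_1)$, and $\delta t_1\le\gamma$. By (15), the left side of (4) for the signature of $I$ is at most $1-2\eta+3\gamma\le1-\eta$. This signature is therefore enumerated, and (14) applies to $S'$.

For every open channel of $S'$,
$$\hat x_k\ge(1-2\varepsilon)x_k(S').$$
If $\rho_kt_1\le\varepsilon$, this follows from $x_k(S')\le\rho_k$. Otherwise Lemma 3(b) gives
$$x_k(S')\ge\frac{(1-\varepsilon)\varepsilon}{(1+\varepsilon)t_1}\ge\frac{\varepsilon^{14}}2,$$
and (14) gives $x_k(S')-\hat x_k\le54\gamma\le\varepsilon^{15}\le2\varepsilon x_k(S')$.

Reducing each channel of $I$ to one server preserves feasibility, the signature and the numbers $\hat x_k$. It does not raise cost. Step 4 therefore records a score of at least
$$(1-2\varepsilon)R(S')-C(S)\ge(1-3\varepsilon)R(S)-C(S).$$

*Running time.* Step 1 has at most $(N+1)^Q/\varepsilon$ choices. The rates of near channels lie in at most $Q$ intervals, each with endpoint ratio at most $W^{2/\varepsilon}$. There are at most $Q+1$ far pools. Hence
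$$d\le Q\Bigl(\frac{2\ln W}{\varepsilon\ln(1+\gamma)}+2\Bigr)+Q+1\le\mathrm{poly}(1/\varepsilon)\ln(2N).$$
A vector satisfying (4) distributes at most $d/\gamma$ units among $d$ pools. There are at most $\binom{d/\gamma+d}{d}\le2^{d/\gamma+d}$ such vectors. Each pooled center has at most $(N+1)^Q(M+2)^d$ states. Both quantities are $(2N)^{\mathrm{poly}(1/\varepsilon)}$.

The balance equations are rational and can be solved exactly in time polynomial in their size and encoding length. Forming the pools requires only comparisons with integer powers of $W$ and $1+\gamma$. Step 4 has $O(NK/\gamma)$ states per stage. The stated time bound follows. □
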